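# Optimal Prediction Risk for Regression with Set-Valued Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression when each categorical predictor is reported only as a random set containing its value. The existing risk bound for this problem grows with the squared size of the regression function and requires bounded set sizes and balanced categories. We construct a phase estimator whose leading risk is proportional to the noise variance alone. It applies to every identifiable subset design and needs no knowledge of the noise law or its variance. For symmetric noise, its leading risk is optimal up to a universal constant among bounds that hold for all models of a given dimension, whatever the design and the predictor distribution. For general noise and the standard designs, we determine the minimax rate of the saturated model at every sample size and signal strength, and show that subset least squares misses it by an unbounded factor. In additive models with many predictors, by contrast, the dependence on the signal strength is unavoidable.

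*Key words and phrases:* characteristic function, minimax risk, regression, set-valued data, subset privacy.

## 1. Introduction

Survey respondents may be unwilling to disclose a sensitive category, yet willing to name several categories that include their own. Subset privacy (Wang and Ding, 2021) formalizes this way of collecting data. It is an instance of coarsening at random (Heitjan and Rubin, 1991) in which the data collector chooses the coarsening. To choose well, one needs to know how much accuracy each design costs.

Wang, Ding and Yang (2023) studied the model $Y=f(X)+\epsilon$, where $f$ lies in a $q$-dimensional linear space and only $Y$ and a set $A\ni X$ are recorded. Their subset least squares estimator fits $E(Y\mid A)$. When the distribution of $X$ is known and $n$ is sufficiently large, their main theorem gives
$$
E\{\widehat f(X)-f(X)\}^2\le \frac{3q\kappa LC^2(\sigma^2+K^2)}{n\,\sigma_{\min}(\widetilde Q)}. \tag{1.1}
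$$
Here $K$ bounds $|f|$, $L$ bounds $|A|$, $C$ bounds the ratios of category probabilities, $\kappa$ is the condition number of the encoding, and $\widetilde Q$ describes the design. The bound does not vanish with the noise variance $\sigma^2$, and it is not accompanied by a lower bound that reflects the design.

In this paper, we remove $K$ from the leading term, identify the cost of the design, and prove matching lower bounds. The main idea is to unmix the bounded response $e^{\mathrm iY/s}$ instead of $Y$, with $s$ on the scale of the noise, and to read $f$ from the resulting phases. The signal then enters the variance bound only through a unitary matrix. Skewed noise shifts all phases by a common offset. We estimate this offset from the upper tail of the highest category and the lower tail of the lowest one.

Several ingredients have precedents. Signed unmixing weights and weighted quantiles are established tools for mixtures with known, varying proportions (Ma and Wang, 2012; Maiboroda and Sugakova, 2020). The phase of an empirical characteristic function has been used for location estimation (see Tepedelenlioglu, Banavar and Spanias, 2010), deconvolution (Delaigle and Hall, 2016), and errors-in-variables regression (Nghiem, Byrd and Potgieter, 2020). For the neighboring problem of missing covariates, Risebrow and Berrett (2026) obtain minimax rates, mostly under a bounded signal-to-noise ratio. Our contribution is a finite-sample analysis that is uniform in the signal, together with the tail correction and the lower bounds.

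## 2. Problem Formulation

### 2.1 Model

**Notation.** Write $[p]=\{1,\dots,p\}$, and let $\mathbf 1_a$ be the indicator vector of $a\subseteq[p]$. Functions on $[p]$ are identified with vectors. For a probability vector $v$, put $v(a)=\sum_{x\in a}v_x$. The symbol $\preceq$ denotes the semidefinite order. The argument $\operatorname{Arg}$ takes values in $(-\pi,\pi]$, with $\operatorname{Arg}0=0$. The constant $c\ge1$ may change from line to line.

We identify the predictor $(X_1,\dots,X_d)\in\prod_j[p_j]$ with $X\in[p]$, where $p=\prod_jp_j$. Its distribution $w$ has positive entries. Put
$$
W=\operatorname{diag}(w),\qquad C=w_{\max}/w_{\min},\qquad \|h\|^2=\sum_xw_x|h(x)|^2 .
$$
We observe $n$ independent copies of $(Y,A)$, where $Y=f(X)+\epsilon$ and $f$ belongs to a given $q$-dimensional space $\mathcal F$. The noise is independent of $(X,A)$, with mean zero and variance at most $\sigma^2$.

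**Example 1 (Additive model).** $\mathcal F$ consists of the functions $\sum_jf_j(X_j)$, and $q=1+\sum_j(p_j-1)$.

**Example 2 (Saturated model).** $\mathcal F=\mathbb R^p$, and $q=p$.

For a given design, a given $w$, and $K,\sigma>0$, the minimax risk is
$$
R_n(\mathcal F)=\inf_{\widehat f}\ \sup\ E\|\widehat f-f\|^2 .
$$
The supremum is over $f\in\mathcal F$ with $|f|\le K$ and over all the noise laws above. We write $R_n^{\rm s}(\mathcal F)$ when the noise is also required to be symmetric.

### 2.2 Subset Generating Process

A *conditional design* (Wang and Ding, 2021) specifies $P(A=a\mid X=x)=\mu_a\mathbb 1_{x\in a}$, where $\sum_{a\ni x}\mu_a=1$ for every $x$. Sums over $a$ run over nonempty sets. Put $L=\max\{|a|:\mu_a>0\}$ and $\widetilde Q=\sum_a\mu_a\mathbf 1_a\mathbf 1_a^{\rm T}$. Our only assumption on the design is that the smallest eigenvalue $\sigma_{\min}(\widetilde Q)$ is positive.

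**Design 1 (Standard design).** Each $p_j\ge4$, and $A=A_1\times\dots\times A_d$ is generated independently across coordinates given $X$. Each $A_j$ is drawn uniformly from the sets that contain $X_j$ and have an allowed size. There are two options.

- The *uniform $k_j$-card design* allows one size $k_j$, with $2\le k_j\le p_j/2$.
- The *uniform independence design* allows the sizes $2,\dots,p_j-2$. For it we define $k_j=p_j/2$.

In both cases, put $\ell=\prod_jk_j$.

For any design and any positive probability vector $v$, define
$$
H_v=\sum_a\frac{\mu_a}{v(a)}\mathbf 1_a\mathbf 1_a^{\rm T},\qquad S=W^{1/2}H_wW^{1/2}.
$$
Then $E[\{E(h(X)\mid A)\}^2]=h^{\rm T}W^{1/2}SW^{1/2}h$, so the eigenvalues of $S$ satisfy $0<\lambda_1\le\dots\le\lambda_p=1$. Let $\Gamma(x)\in\mathbb R^q$ list an orthonormal basis of $\mathcal F$ for $\|\cdot\|$, and put $U=E\{\Gamma(X)\mid A\}$ and $G=E(UU^{\rm T})$. Our bounds use three quantities:
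$$
\Delta(\mathcal F)=\operatorname{tr}(G^{-1}),\qquad \Delta_q=\sum_{j=1}^q\lambda_j^{-1},\qquad D=\max_x\frac{(S^{-1})_{xx}}{w_x}.
$$

## 3. Proposed Method

Choose a positive working distribution $v$, and measure its distance from $w$ by
$$
\rho=\frac{\max_x(w_x/v_x)}{\min_x(w_x/v_x)}.
$$
If $w$ is known, take $v=w$, so that $\rho=1$. A data-driven choice is given at the end of this section. Observation $i$ receives the signed weight vector
$$
Z_i=H_v^{-1}\mathbf 1_{A_i}/v(A_i).
$$

Form three disjoint folds $I_1,I_2,I_3$ of size $N=\lfloor n/3\rfloor$, and define the weighted quantiles
$$
t_{x,k}(\gamma)=\min\Big\{t:\sum_{i\in I_k}Z_{ix}\mathbb 1_{Y_i\le t}\ge\gamma\sum_{i\in I_k}Z_{ix}\Big\}.
$$
A quantile or ratio whose total weight is not positive is set to zero.

**Step 1 (Scale).** Put $u=t_{1,1}(0.04)$, $u'=t_{1,1}(0.96)$, and $s=(u'-u)/2$. Let $x^+$ maximize and $x^-$ minimize $t_{x,1}(1/2)$.

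**Step 2 (Phase).** Let $t_x$ be $t_{x,2}(1/2)$ clipped to $[u-2K,u'+2K]$, and put
$$
\widehat\theta_x=t_x+s\operatorname{Arg}\sum_{i\in I_2}Z_{ix}e^{\mathrm i(Y_i-t_x)/s}.
$$
If $s=0$, put $\widehat\theta_x=t_x$.

**Step 3 (Offset).** Use no correction, $\widehat b=0$, or the *mean correction* $\widehat b=w^{\rm T}\widehat\theta-N^{-1}\sum_{I_3}Y_i$, or the *tail correction*
$$
\widehat b=\frac{\sum_{I_3}Z_{ix^-}(\widehat\theta_{x^-}-Y_i)_+}{\sum_{I_3}Z_{ix^-}}-\frac{\sum_{I_3}Z_{ix^+}(Y_i-\widehat\theta_{x^+})_+}{\sum_{I_3}Z_{ix^+}} .
$$

**Step 4 (Projection).** Let $\Pi$ be the orthogonal projection onto $\mathcal F$ in $L^2(v)$. The estimator $\widehat f$ is $\Pi(\widehat\theta-\widehat b\mathbf 1)$ clipped to $[-K,K]$.

The procedure does not use $\sigma$, and it uses $K$ only for clipping. In the next two theorems, $c$ depends only on an upper bound for $\rho$, and is therefore universal when $w$ is known. The first theorem needs no bound on $f$.

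**Theorem 1.** *Let $n\ge3$ and $|f|\le K\le\infty$. There is an event $\Omega$ of probability at least $1-12p\,e^{-n/(cD)}$ such that the tail-corrected estimator satisfies*
$$
E\big(\|\widehat f-f\|^2\mathbb 1_\Omega\big)\le c\,\sigma^2D/n .
$$
*For symmetric noise, the uncorrected estimator satisfies the same inequality with right side $c\sigma^2(\Delta_q/n+D^2/n^2)$.*

**Theorem 2.** *Let $n\ge3$ and $|f|\le K<\infty$, and put $r_n=\sigma^2D^2/n^2+K^2e^{-n/(cD)}$.*

*(i) For symmetric noise, the uncorrected estimator satisfies*
$$E\|\widehat f-f\|^2\le c\{\sigma^2\Delta_q/n+r_n\}.$$

*(ii) For any noise, the tail-corrected estimator satisfies*
$$E\|\widehat f-f\|^2\le c\{\sigma^2D/n+K^2p\,e^{-n/(cD)}\}.$$

*(iii) For any noise, the mean-corrected estimator satisfies*
$$E\|\widehat f-f\|^2\le c\{(\sigma^2\Delta_q+\operatorname{var}f(X))/n+r_n\}.$$

**Corollary 1.** *With a universal $c$, for every design, $w$, $\mathcal F$, and $n$,*
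$$
R_n(\mathcal F)\le c\big\{\min(K^2,\sigma^2D/n)+K^2e^{-n/(cD)}\big\}.
$$
*Moreover, $\limsup_n nR_n(\mathcal F)\le c\{\sigma^2\Delta_q+\min(K^2,\sigma^2D)\}$.*

These bounds are informative once $n$ exceeds a multiple of $D$. For small models and smaller samples, we also record an elementary bound for subset least squares with its Gram matrix replaced by the population version.

**Proposition 1.** *Let $\widetilde f=\Gamma^{\rm T}G^{-1}n^{-1}\sum_iU_iY_i$. If $|f|\le K$, then for every $n$,*
$$E\|\widetilde f-f\|^2\le(\sigma^2+K^2)\Delta(\mathcal F)/n .$$

The next result relates our constants to those in (1.1).

**Proposition 2.** *For every design and $w$,*
$$
q\le\Delta(\mathcal F)\le\Delta_q\le\frac{qLC}{\sigma_{\min}(\widetilde Q)},\qquad \Delta_p\le D\le\frac{pLC^2}{\sigma_{\min}(\widetilde Q)},
$$
*and $\Delta(\mathcal F)=\Delta_q$ for some $q$-dimensional $\mathcal F$.*

*For a standard design, $D\le2^dC^3p\ell$. If also $w$ is uniform and $\nu_j=k_j(p_j-1)^2/(p_j-k_j)$, then $D=\Delta_p=\prod_j(1+\nu_j)$, and the additive model has $\Delta(\mathcal F)=1+\sum_j\nu_j$.*

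Thus Proposition 1 is smaller than (1.1) by a factor of at least $3\kappa C$. Corollary 1 goes further. In (1.1), $K^2$ is multiplied by the dimension and all the design constants. In Corollary 1 its multiplier is universal, and its contribution is capped at $\sigma^2D$.

**Example 1 (continued).** For uniform $w$ and the 2-card design, $\Delta(\mathcal F)\le3q$. The bound (1.1) contains the factor $L=2^d$.

**Example 2 (continued).** The leading term of Theorem 2(ii) is at most $c\,pLC^2\sigma^2/\{n\sigma_{\min}(\widetilde Q)\}$. Up to the constant, this is (1.1) with $K^2$ deleted.

**Unknown population distribution.** Set aside $n_0=\lfloor n/2\rfloor$ observations and compute the moment estimator $\widehat w=\widetilde Q^{-1}n_0^{-1}\sum_i\mathbf 1_{A_i}$ of Wang and Ding (2021). Take $v\propto\widehat w$ if $\widehat w$ is positive, and take $v$ uniform otherwise.

The vector $\widetilde Q^{-1}\mathbf 1_A$ has mean $w$ and entries bounded by $\sqrt L/\sigma_{\min}(\widetilde Q)$. By Hoeffding's inequality, $|\widehat w_x-w_x|\le w_x/2$ for all $x$, and hence $\rho\le3$, except with probability at most
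$$
\delta_n=2p\exp\{-n_0w_{\min}^2\sigma_{\min}^2(\widetilde Q)/(8L)\}.
$$
Run the method on the remaining data. Then Theorem 2(i) and (ii) hold with universal constants and an extra term $4K^2\delta_n$, without knowledge of $w$. The same is true of (iii) if the mean correction uses $N^{-1}\sum_{I_3}Z_i$ in place of $w$ and the bound has $K^2\Delta_1$ in place of $\operatorname{var}f(X)$. See Section S2.

## 4. Optimality

We first show that $\Delta_q$ is the correct design constant.

**Theorem 3.** *For every design, $w$, $K$, $\sigma$, and $\mathcal F$, we have $\liminf_n nR_n^{\rm s}(\mathcal F)\ge\sigma^2\Delta(\mathcal F)$. Consequently, with a universal $c$,*
$$
\sigma^2\Delta_q\le\sup_{\dim\mathcal F=q}\liminf_n nR_n^{\rm s}(\mathcal F)\le\sup_{\dim\mathcal F=q}\limsup_n nR_n^{\rm s}(\mathcal F)\le c\,\sigma^2\Delta_q .
$$
*The same holds for $R_n$ whenever $\min(K^2,\sigma^2D)\le\sigma^2\Delta_q$.*

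For the saturated model, the bounds also match in finite samples.

**Theorem 4.** *For the saturated model and a standard design, there is a $c$ depending only on $d$ and $C$ such that, for all $n$, $K$, and $\sigma$,*
$$
\frac1c\Big\{\min\Big(K^2,\frac{\sigma^2p\ell}{n}\Big)+K^2e^{-cn/(p\ell)}\Big\}\le R_n^{\rm s}\le R_n\le c\Big\{\min\Big(K^2,\frac{\sigma^2p\ell}{n}\Big)+K^2e^{-n/(cp\ell)}\Big\}.
$$

For small $\varepsilon/K$, the sample size needed to reach risk $\varepsilon^2$ is therefore of order
$$p\ell\{\sigma^2/\varepsilon^2+\log(K/\varepsilon)\}.$$
A sharper analysis of subset least squares could not give this rate.

**Proposition 3.** *Take the saturated model, uniform $w$, and a standard design with $k_j$-card coordinates. For fixed $f$ and noise of variance $\sigma^2$, subset least squares satisfies*
$$\liminf_n nE\|\widehat f_{\rm SLS}-f\|^2\ge D\{\sigma^2+\operatorname{var}f(X)/2\}.$$

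One might hope to attain $\sigma^2\Delta(\mathcal F)/n$ for each individual model. The additive model shows that this is impossible.

**Theorem 5.** *Take the additive model, uniform $w$, and a standard design, and put $K_*=\min(K,2^{\lfloor d/36\rfloor}\sigma)$. With a universal $c$,*
$$
\liminf_n nR_n^{\rm s}\ge c^{-1}(\sigma^2+K_*^2)\Delta(\mathcal F).
$$
*Hence, if $K\le2^{\lfloor d/36\rfloor}\sigma$, both $R_n$ and $R_n^{\rm s}$ are asymptotically of order $(\sigma^2+K^2)\sum_jp_jk_j/n$.*

Finally, the extra term for skewed noise cannot be dropped in general.

**Proposition 4.** *Take the saturated model with $p=4$, the 2-card design, and $w=(1-3\alpha,\alpha,\alpha,\alpha)$, where $0<\alpha\le1/4$. Up to universal constants, as $n\to\infty$, $nR_n^{\rm s}$ is of order $\sigma^2$, whereas $nR_n$ is of order $\sigma^2+\min(\alpha K^2,\sigma^2/\alpha)$.*

In this example, the two terms in the minimum are attained by the mean correction and the tail correction, respectively.

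## 5. Concluding remarks

Fitting $E(Y\mid A)$ treats the variation of $f$ within a reported set as additional noise. In the saturated model this loss is avoidable, and the signal strength affects the sample complexity only logarithmically. In additive models it is unavoidable once $d$ exceeds a multiple of $\log(K/\sigma)$.

We have not optimized the universal constants or studied numerical performance. Two theoretical questions remain open. One is an explicit minimax rate for every individual model and design under skewed noise. The other is the exact value of $K/\sigma$ at which the additive risk stops growing.

## Supplementary Document

### S1. Three lemmas

Put $\xi=W^{-1}Z$. This vector is used only in the analysis.

**Lemma 1.** *We have $E\{\xi_xg(Y)\}=Eg(f(x)+\epsilon)$ whenever $g(Y)$ is integrable. Moreover,*
$$E(ZZ^{\rm T})\preceq\rho W^{1/2}S^{-1}W^{1/2},\qquad E\xi_x^2\le\rho D,\qquad|\xi_x|\le\rho D .$$

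*Proof.* We have $E(Z\mid X=x)=H_v^{-1}H_v\mathbf 1_{\{x\}}=\mathbf 1_{\{x\}}$. Independence of $\epsilon$ gives the first claim.

Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $w_x/v_x$. Then $H_v\succeq\rho_-H_w$. Since $P(A=a)=\mu_aw(a)\le\rho_+\mu_av(a)$,
$$
E(ZZ^{\rm T})\preceq\rho_+H_v^{-1}\preceq\rho H_w^{-1}=\rho W^{1/2}S^{-1}W^{1/2}.
$$
The diagonal entries give $E\xi_x^2\le\rho D$. By Cauchy–Schwarz, $|(H_v^{-1})_{xy}|\le Dw_xw_y/\rho_-$. Therefore $|Z_x|\le Dw_xw(A)/\{\rho_-v(A)\}\le\rho Dw_x$. ∎

Let $F_x$ be the distribution function of $f(x)+\epsilon$, and define
$$
\mathcal E_{x,k}=\Big\{\sup_t\Big|N^{-1}\sum_{I_k}\xi_{ix}\mathbb 1_{Y_i\le t}-F_x(t)\Big|\le0.01\Big\}.
$$

**Lemma 2.** *We have $P(\mathcal E_{x,k}^c)\le4e^{-n/(cD)}$. Put $m=(u+u')/2-f(1)$. On $\mathcal E_{1,1}$, the interval $[m-s,m+s]$ lies in $[-8\sigma,8\sigma]$ and has mass at least $7/8$ under the noise law. On $\mathcal E_{1,1}\cap\mathcal E_{x,k}$,*
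$$|t_{x,k}(1/2)-f(x)-m|\le s .$$

*Proof.* Let $T$ be $N$ times the supremum, and let $e_i$ be independent random signs. We symmetrize, order the observations by $Y_i$, and apply Lévy's maximal inequality given the data. For $0<2\lambda\rho D\le1$, this gives
$$
Ee^{\lambda T}\le E\exp\Big(2\lambda\sup_t\Big|\sum_ie_i\xi_{ix}\mathbb 1_{Y_i\le t}\Big|\Big)\le4\{E\cosh(2\lambda\xi_x)\}^N\le4e^{4N\lambda^2\rho D}.
$$
The last step uses Lemma 1 and $\cosh z\le1+z^2$ for $|z|\le1$. Markov's inequality with $\lambda=1/(800\rho D)$ proves the probability bound.

On $\mathcal E_{x,k}$, the total $N^{-1}\sum_{I_k}\xi_{ix}$ lies in $[0.99,1.01]$. Hence
$$
F_x(t_{x,k}(\gamma))\ge\gamma-0.02,\qquad F_x(t_{x,k}(\gamma)-)\le\gamma+0.02 .
$$
It follows that the noise law gives mass at least $0.94-0.06>7/8$ to $[m-s,m+s]$. It also gives mass at least $0.02$ to each of $(-\infty,m-s]$ and $[m+s,\infty)$. Chebyshev's inequality then places the interval in $[-\sqrt{50}\,\sigma,\sqrt{50}\,\sigma]$.

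For $\gamma=1/2$, each closed half-line with endpoint $t_{x,k}(1/2)-f(x)$ has noise mass at least $0.48$. That endpoint must therefore lie in $[m-s,m+s]$. ∎

**Lemma 3.** *Suppose $N\ge D$, and condition on a first fold in $\mathcal E_{1,1}$. There are a number $b$ with $|b|\le13\sigma$, equal to zero for symmetric noise, and a complex vector $\zeta$ determined by the second fold, with the following properties. Put $\theta=f+b\mathbf 1$ and $\eta=\widehat\theta-\theta-s\operatorname{Im}\zeta$.*

*(a) Always $|\widehat\theta_x-\theta_x|\le4K+c\sigma$. On $\mathcal E_{x,2}$,*
$$|\widehat\theta_x-\theta_x|\le c\sigma\min(1,|\zeta_x|),\qquad|\eta_x|\le c\sigma|\zeta_x|^2 .$$

*(b) $E|\zeta_x|^2\le cD/n$ and $E|\zeta_x|^4\le cD^2/n^2$.*

*(c) If a fixed real matrix $M$ has rank at most $q$ and $\|Mh\|^2\le\rho\|h\|^2$ for all $h$, then $E\|M\operatorname{Im}\zeta\|^2\le c\Delta_q/n$.*

*Proof.* The interval $[f(x)+m-s,f(x)+m+s]$ is contained in $[u-2K,u'+2K]$. By Lemma 2, $|t_x-f(x)-m|\le s$ on $\mathcal E_{x,2}$. Clipping ensures that this quantity is always at most $4K+s$.

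If $s=0$, take $b=m$ and $\zeta=0$. All claims then follow, since a symmetric law can have an atom of mass at least $7/8$ only at zero.

Suppose $s>0$, and put $\varphi=Ee^{\mathrm i(\epsilon-m)/s}$. Then
$$\operatorname{Re}\varphi\ge\tfrac78\cos1-\tfrac18>\tfrac13 .$$
Define $b=m+s\operatorname{Arg}\varphi$. Thus $|b-m|<\pi s/2$, $|b|\le13\sigma$, and $Ee^{\mathrm i(\epsilon-b)/s}=|\varphi|$.

For symmetric noise, the interval $[m-s,m+s]$ contains zero, so $|b|/s<1+\pi/2<\pi$. Also $e^{\mathrm ib/s}|\varphi|=Ee^{\mathrm i\epsilon/s}$ is real. Hence $b=0$.

Define
$$
\zeta_x=\frac1{N|\varphi|}\sum_{I_2}\xi_{ix}e^{\mathrm i(Y_i-\theta_x)/s}-1 ,
$$
which has mean zero by Lemma 1.

(a) The first bound follows from the bound on $t_x$ and $s\le8\sigma$. The sum in Step 2 is a positive multiple of $(1+\zeta_x)e^{\mathrm i(\theta_x-t_x)/s}$. On $\mathcal E_{x,2}$, if $|\zeta_x|\le1/2$, then
$$
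|\theta_x-t_x|/s+|\operatorname{Arg}(1+\zeta_x)|\le1+\pi/2+\pi/6<\pi .
$$
The arguments therefore add, and $\widehat\theta_x-\theta_x=s\operatorname{Arg}(1+\zeta_x)$. The claims follow from $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. If $|\zeta_x|>1/2$, they follow from the bound $|\widehat\theta_x-\theta_x|\le6s$, which holds on $\mathcal E_{x,2}$.

(b) The variable $\zeta_x$ is an average of independent centered terms with modulus and variance at most $cD$. So its second moment is at most $cD/N$, and its fourth moment is at most $c(D^2/N^2+D^3/N^3)$. Now use $N\ge D$.

(c) Let $\Theta=\operatorname{diag}(e^{-\mathrm i\theta_x/s})$. Since $|e^{\mathrm iY/s}|=1$, Lemma 1 gives
$$
E(\zeta\zeta^*)\preceq\frac9N\,\Theta E(\xi\xi^{\rm T})\Theta^*\preceq\frac{9\rho}N\,W^{-1/2}\Theta S^{-1}\Theta^*W^{-1/2}.
$$
Put $B=W^{1/2}MW^{-1/2}\Theta$. Because $\Theta$ is unitary, $B^*B$ is dominated by $\rho$ times an orthogonal projection of rank at most $q$. Ky Fan's maximum principle yields
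$$
E\|M\operatorname{Im}\zeta\|^2\le E\|M\zeta\|^2\le\frac{9\rho}N\operatorname{tr}(S^{-1}B^*B)\le\frac{9\rho^2\Delta_q}N .\qquad∎
$$

### S2. Proofs for Section 3

If $N<D$, then $n<6D$. In that case Theorem 1 holds with $\Omega=\emptyset$, and Theorem 2 follows because the loss is at most $4K^2$. So assume $N\ge D$.

Comparing $L^2(v)$ with $L^2(w)$ gives $\|\Pi h\|^2\le\rho\|h\|^2$. Since $\Pi f=f$ and clipping does not increase the error,
$$
\|\widehat f-f\|^2\le2\|\Pi(\widehat\theta-\theta)\|^2+2\rho(\widehat b-b)^2\quad\text{on }\mathcal E_{1,1}. \tag{S.1}
$$

**Proof of Theorem 1.** Let $\Omega=\bigcap_{x,k}\mathcal E_{x,k}$. Lemma 2 bounds its probability, and Lemma 3 gives
$$
E\{\|\Pi(\widehat\theta-\theta)\|^2\mathbb 1_\Omega\}\le c\sigma^2(\Delta_q/n+D^2/n^2).
$$
This proves the symmetric case. Since $\Delta_q\le\operatorname{tr}S^{-1}\le D\le n$, it remains to show that $E\{(\widehat b-b)^2\mathbb 1_\Omega\}\le c\sigma^2D/n$ for the tail correction.

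Condition on the first two folds, and suppose all their events $\mathcal E_{x,k}$ hold. Lemma 2 gives $f(x^+)\ge\max f-16\sigma$. Lemma 3(a) then gives $\widehat\theta_{x^+}\ge\max f-c\sigma$. Thus $g(y)=(y-\widehat\theta_{x^+})_+$ satisfies
$$
0\le g(Y)\le|\epsilon|+c\sigma ,
$$
whatever the value of $X$.

Put $\bar g=Eg(f(x^+)+\epsilon)\le c\sigma$. The ratio for $x^+$ in Step 3 equals
$$
\bar g+\frac{N^{-1}\sum_{I_3}\xi_{ix^+}\{g(Y_i)-\bar g\}}{N^{-1}\sum_{I_3}\xi_{ix^+}} .
$$
The numerator is centered by Lemma 1. Its variance is at most $c\sigma^2D/n$, because $\xi$ and $\epsilon$ are independent. The denominator is at least $0.99$ on $\Omega$.

Next, $|\bar g-E(\epsilon-b)_+|\le|\widehat\theta_{x^+}-\theta_{x^+}|$. The index $x^+$ depends only on the first fold. So Lemma 3(a) and (b) bound the mean square of this difference on $\Omega$ by $c\sigma^2D/n$.

By the same argument, the ratio for $x^-$ estimates $E(b-\epsilon)_+$ with the same accuracy. Finally, $E(b-\epsilon)_+-E(\epsilon-b)_+=b$, since $E\epsilon=0$. ∎

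**Proof of Theorem 2.** The loss is at most $4K^2$, so (ii) follows from Theorem 1.

For (i) and (iii), the event $\mathcal E_{1,1}^c$ contributes at most $cr_n$. Condition on a first fold in $\mathcal E_{1,1}$. By Lemma 3(a),
$$
|\eta_x|\le c\sigma|\zeta_x|^2+c(K+\sigma)\mathbb 1_{\mathcal E_{x,2}^c}.
$$
Since $e^{-n/(cD)}$ is at most a constant times $D^2/n^2$, we obtain $E\|\eta\|^2\le cr_n$. Applying Lemma 3(c) with $M=\Pi$ and with $M=\mathbf 1w^{\rm T}$ gives
$$
E\|\Pi(\widehat\theta-\theta)\|^2+E\{w^{\rm T}(\widehat\theta-\theta)\}^2\le c(\sigma^2\Delta_q/n+r_n).
$$
With (S.1), this proves (i). For the mean correction,
$$\widehat b-b=w^{\rm T}(\widehat\theta-\theta)-N^{-1}\sum_{I_3}(Y_i-EY).$$
The last term has variance at most $\{\sigma^2+\operatorname{var}f(X)\}/N$, which proves (iii).

Replacing $w$ by $N^{-1}\sum_{I_3}Z_i$ in the mean correction adds a conditionally centered term. By Lemmas 1 and 3(a), its variance is at most $\rho\Delta_1\|\widehat\theta\|^2/N\le c\Delta_1(K^2+\sigma^2)/n$. This proves the variant for unknown $w$. ∎

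**Proof of Corollary 1.** The zero estimator gives $R_n\le K^2$, which settles the case $n\le6D$. Suppose $n>6D$, and let $c_0$ be the constant of Theorem 2 for $\rho=1$.

If $n\ge2c_0D\log p$, use (ii) and $pe^{-n/(c_0D)}\le e^{-n/(2c_0D)}$. Otherwise use (iii), noting that $n>D\ge p$ implies
$$\operatorname{var}f(X)/n\le K^2/p\le K^2e^{-n/(2c_0D)} .$$
The asymptotic statement follows directly from (ii) and (iii). ∎

**Proof of Proposition 1.** If $f=\Gamma^{\rm T}\beta$, then $E(UY)=G\beta$, so $\widetilde f$ is unbiased. Also $E(Y^2\mid A)\le\sigma^2+K^2$. Hence the risk is at most
$$n^{-1}E(Y^2U^{\rm T}G^{-2}U)\le(\sigma^2+K^2)\operatorname{tr}(G^{-1})/n .\qquad∎$$

**Proof of Proposition 2.** The matrix $G$ is the compression of $S$ to $W^{1/2}\mathcal F$. Eigenvalue interlacing gives $q\le\Delta(\mathcal F)\le\Delta_q$. Equality holds on the right when this subspace is spanned by eigenvectors for $\lambda_1,\dots,\lambda_q$.

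Since $w(a)\le Lw_{\max}$, we have $\lambda_1\ge\sigma_{\min}(\widetilde Q)/(LC)$. Also $\operatorname{tr}S^{-1}\le D\le1/(\lambda_1w_{\min})$ and $w_{\min}\ge1/(Cp)$. This proves the general inequalities.

Now take one coordinate of a standard design with uniform probabilities. Its matrix $S_j=\sum_a\mu_a\mathbf 1_a\mathbf 1_a^{\rm T}/|a|$ commutes with permutations and fixes $\mathbf 1$. Its trace is $\sum_a\mu_a$, which for the two options equals
$$
\binom{p_j}{k_j}\Big/\binom{p_j-1}{k_j-1}\qquad\text{or}\qquad\frac{2^{p_j}-2p_j-2}{2^{p_j-1}-p_j-1}.
$$
Both values are $p_j/k_j$. The other $p_j-1$ eigenvalues therefore equal $(p_j-k_j)/\{k_j(p_j-1)\}\le1/2$.

For uniform $w$, the matrix $S=\bigotimes_jS_j$ and its inverse have constant diagonals. This gives the stated formulas, and also
$$
\sum_{a\ni x}\mu_a/|a|=S_{xx}=1/\ell . \tag{S.2}
$$
Since $k_j\le p_j/2$, we have $1+\nu_j\le2p_jk_j$. For general $w$, use $H_w\succeq H_{\rm unif}/C$ and $w_x\ge1/(Cp)$ in $D=\max_x(H_w^{-1})_{xx}/w_x^2$. ∎

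### S3. Proofs for Section 4

We use two standard facts from van der Vaart (1998, Section 25.5.2 and Theorem 8.11).

- Differentiability in quadratic mean is preserved when only a function of the data is observed. The new score is the conditional expectation of the original score.
- If a model is differentiable in quadratic mean at $t_0$ with nonsingular information $I$, then for every neighborhood $O$ of $t_0$ and all estimators,
$$
\liminf_n\ \sup_{t\in O}\ nE_t|\widehat t-t|^2\ge\operatorname{tr}(I^{-1}). \tag{S.3}
$$

When $f$ ranges over an affine family, projecting $\widehat f$ onto that family does not increase the loss. So (S.3) applies to our risk in orthonormal coordinates.

**Proof of Theorem 3.** Take $N(0,\sigma^2)$ noise and $f=\Gamma^{\rm T}t$. The observed score at $t=0$ is $UY/\sigma^2$, so $I=G/\sigma^2$. Apply (S.3). The remaining statements follow from Proposition 2, Theorem 2(i), and Corollary 1. ∎

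**Proof of Theorem 4.** The upper bound follows from Corollary 1 and Proposition 2.

For the lower bound, we use Assouad's hypercube argument. Take $N(0,\sigma^2)$ noise, and let the values $f(x)$ be independent and uniform on $\{-\tau,\tau\}$, where $\tau\le K$. Fix $x$ and all the other values. Let $P_\pm$ be the laws of one observation when $f(x)=\pm\tau$, and put
$$
h_x^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}.
$$
Le Cam's inequality gives $\int\min(dP_+^n,dP_-^n)\ge\frac12(1-h_x^2/2)^{2n}$. Also $h_x^2/2\le w_x\le C/(C+1)$. Averaging over the other values and using Jensen's inequality, we get
$$
R_n^{\rm s}\ge\frac{\tau^2}2\sum_xw_x\exp(-cn\,Eh_x^2). \tag{S.4}
$$

First take $\tau=K$. By data processing, $h_x^2$ is at most its value for the noiseless observation $(A,f(X))$. For $a\ni x$, let $n_\pm(a)$ count the other elements of $a$ at which $f=\pm K$. Each count is binomial with parameters $|a|-1$ and $1/2$, so $E\{1+n_\pm(a)\}^{-1}\le2/|a|$. By (S.2),
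$$
Eh_x^2\le\frac{w_x^2}{w_{\min}}\sum_{a\ni x}\mu_aE\Big\{\frac1{1+n_+(a)}+\frac1{1+n_-(a)}\Big\}\le\frac{4C^2}{p\ell}.
$$
Thus $R_n^{\rm s}\ge\frac12K^2e^{-cn/(p\ell)}$. This proves the theorem for $n\le p\ell$.

For $n>p\ell$, also take $\tau=\min\{K,\sigma(p\ell/n)^{1/2}\}\le\sigma$. Let $\phi_\pm$ be the $N(\pm\tau,\sigma^2)$ densities. Then
$$
h_x^2\le\sum_{a\ni x}\frac{\mu_aw_x^2}{w(a)}\int\frac{(\phi_+-\phi_-)^2}{\min(\phi_+,\phi_-)}\le\frac{2C^2}{p\ell}\big(e^{4\tau^2/\sigma^2}-1\big)\le\frac cn .
$$
Now (S.4) gives $R_n^{\rm s}\ge\tau^2/c$. Averaging the two lower bounds completes the proof. ∎

**Proof of Proposition 3.** Subset least squares is the ordinary regression of $Y$ on $U$. Hence $\sqrt n(\widehat\beta-\beta)$ has a centered normal limit whose covariance has trace
$$E\{\operatorname{var}(Y\mid A)\,U^{\rm T}G^{-2}U\}.$$
Permutations of the categories within coordinates act transitively on the reported sets. So $U^{\rm T}G^{-2}U$ is constant, and it equals its mean $\operatorname{tr}G^{-1}=D$.

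The eigenvalues of $S$ on mean-zero functions are at most $1/2$. Therefore $E\operatorname{var}(Y\mid A)\ge\sigma^2+\operatorname{var}f(X)/2$. Fatou's lemma for weak convergence gives the claim. ∎

**Proof of Theorem 5.** Write $I(g)=\int(g')^2/g$. We use Proposition 4.1 in the arXiv version of Bobkov, Chistyakov and Götze (2014). For absolutely continuous densities $g_1,g_2,g_3$ of bounded variation, it states that
$$
I(g_1*g_2*g_3)\le\frac12\sum_{i<j}\|g_i'\|_1\|g_j'\|_1 . \tag{S.5}
$$

If $K_*\le\sigma$, Theorem 3 suffices. Otherwise $J=\lfloor d/36\rfloor\ge1$. Take $N(0,\sigma^2)$ noise and put $\tau=K_*/36$.

*Construction.* Select the $18J\le d/2$ predictors with the smallest $\nu_j$, and let $A'$ collect their reported sets. Divide them into three groups, each with six predictors at every level $l\in[J]$. For a predictor $j$ at level $l$, draw all values of $f_j$ independently and uniformly from $[-2^{-l}\tau,2^{-l}\tau]$. The sum $f_0$ of these effects satisfies $|f_0|\le18\tau=K_*/2$.

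Given $f_0$ and $A'$, the predictors are independent and uniform on their reported sets. Splitting the noise into three independent $N(0,\sigma^2/3)$ parts, we can write the density of $f_0(X)+\epsilon$ as $g=g_1*g_2*g_3$, with one factor for each group.

*Fisher information of $g$.* Fix $A'$ and average over $f_0$. For a predictor at level $l$, the conditional characteristic function $\chi_j$ of $f_j(X_j)$ satisfies
$$
E|\chi_j(\omega)|^2=\frac1{|A_j|}+\Big(1-\frac1{|A_j|}\Big)\Big\{\frac{\sin(2^{-l}\tau\omega)}{2^{-l}\tau\omega}\Big\}^2\le\frac58\quad\text{if }\tau|\omega|\ge2^{l+1}.
$$
Since $(5/8)^6<1/16$, the product $\chi$ of these functions over one group satisfies
$$E|\chi(\omega)|^2\le c(1+\tau|\omega|)^{-4}+16^{-J}.$$
Plancherel's identity and $2^J\ge K_*/\sigma>1$ give
$$
E\|g_i'\|_2^2=\frac1{2\pi}\int\omega^2e^{-\sigma^2\omega^2/3}E|\chi(\omega)|^2\,d\omega\le c(\tau^{-3}+16^{-J}\sigma^{-3})\le cK_*^{-3}.
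$$

Each $g_i$ is monotone on either side of $[-K_*,K_*]$, so $g_i(\pm2K_*)\le1/K_*$. Cauchy–Schwarz on $[-2K_*,2K_*]$ then gives
$$\|g_i'\|_1\le2K_*^{1/2}\|g_i'\|_2+2/K_* .$$
Thus $E\|g_i'\|_1^2\le c/K_*^2$. By (S.5) and averaging over $A'$, some realization of $f_0$ has $\bar I:=E_{A'}I(g)\le c/K_*^2$. Fix this realization.

*Lower bound.* Let $\mathcal H$ be the additive model in the remaining predictors, and let $A''$ collect their reported sets. By Proposition 2 and our selection, $\Delta(\mathcal H)\ge\Delta(\mathcal F)/2$.

Consider $f_0+h$ for small $h\in\mathcal H$. At $h=0$, the remaining predictors and their sets are independent of $(A',Y,\epsilon)$. The score in direction $h$ is therefore
$$-E\{h(X)\mid A''\}\,g'(Y)/g(Y).$$
The information matrix is $\bar I$ times the matrix $G$ of $\mathcal H$. By (S.3),
$$\liminf_n nR_n^{\rm s}\ge\Delta(\mathcal H)/\bar I\ge K_*^2\Delta(\mathcal F)/c .$$
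The last claim of the theorem follows from Proposition 1 and $\frac34p_jk_j\le\nu_j\le2p_jk_j$. ∎

**Proof of Proposition 4.** Put $T=E[\{E(h(X)\mid A)\}^2]$. The three pairs inside $\{2,3,4\}$ give
$$
T\ge\frac\alpha6\sum_{2\le x<y}\{h(x)+h(y)\}^2\ge\frac\alpha6\sum_{x\ge2}h(x)^2 .
$$
Together with $(w^{\rm T}h)^2\le T$ and $w_1\ge1/4$, this yields $\|h\|^2\le cT$. Hence $\Delta_4\le c$ and $D\le c/\alpha$. Also $\operatorname{var}f(X)\le12\alpha K^2$. Theorems 2 and 3 now give both upper bounds and the lower bound of order $\sigma^2$.

For the remaining lower bound, let $V$ be Poisson with mean $t$, and put
$$
\tau=K/2,\qquad\epsilon=\tau(V-t),\qquad f_t(x)=\tau(\mathbb 1_{x\ge2}+t).
$$
These choices are admissible for $t$ near $t_0=\frac12\min(1,\sigma^2/\tau^2)$. The observation is equivalent to $(A,M)$, where $M=\mathbb 1_{X\ge2}+V$. Its score is $E(V\mid A,M)/t-1$.

With probability $2\alpha$ we have $1\notin A$, and the conditional information is $1/t$. Otherwise $\mathbb 1_{X\ge2}$ is conditionally Bernoulli with mean $\gamma=\alpha/(1-2\alpha)\in[\alpha,2\alpha]$. In that case, separating $M=1$ from $M\ge2$ gives, conditionally on $A$,
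$$
E[\{E(V\mid M)\}^2]\le\frac{t^2}{\gamma e^{-t}}+E(V^2\mathbb 1_{M\ge2})\le\frac{t^2e^t}\gamma+\gamma t+2t^2 .
$$
The total information at $t_0$ is therefore at most $c(1/\alpha+\alpha/t_0)$. Since $\|f_t-f_{t'}\|=\tau|t-t'|$, inequality (S.3) gives
$$
\liminf_n nR_n\ge c^{-1}\tau^2\min(\alpha,t_0/\alpha)\ge c^{-1}\min(\alpha K^2,\sigma^2/\alpha).\qquad∎
$$
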